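\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\PP}{\mathfrak{P}}
\newcommand{\PPh}{\widehat{\mathfrak{P}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dw}{d_{\mathrm{w}}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\conv}{\operatorname{conv}}

\title{Whole-Sequence Convergence and the Exact Worst-Case Rate of Distributionally Robust Stochastic Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

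\begin{document}
\maketitle

{\bf Abstract.} The distributionally robust stochastic decomposition (DRSD) method of Gangammanavar and Bansal draws one observation and solves two second-stage linear programs per iteration. Its known guarantee is that some subsequence of incumbent solutions has only optimal accumulation points. We prove that the entire sequence of incumbents converges to the optimal set with probability one, and we determine the worst-case rate. Suppose that there are $n\ge3$ first-stage variables and that the sampling distribution gives mass of order $\delta^s$ to balls of radius $\delta$, where $s\ge1$. For moment-based and Wasserstein ambiguity sets, the worst-case expected optimality gap, averaged over the first $k$ incumbents, is
\[
\Theta\big(k^{-2/(n+2s-1)}\big).
\]
The upper bound uses no regularization, smoothness or uniqueness, and it does not depend on the number of dual vertices. The lower bound holds whichever optimal solutions the linear programming solver returns. We also show that the $k$-th incumbent alone has no rate that is uniform over instances.

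\section{Introduction}\label{sect:intro}
A two-stage distributionally robust linear program (2-DRLP) asks for a decision whose expected cost is small under every distribution in an ambiguity set $\PP$:
\begin{align}\label{eq:problem}
f^*=\min_{x\in\X}\Big\{f(x):=c^\top x+\max_{P\in\PP}\E_P[Q(x,\omega)]\Big\}.
\end{align}
Here $\X\subset\RR^n$ is a polytope, $\omega$ ranges over a sample space $\Omega$, and the recourse cost is
\begin{align}\label{eq:sub}
Q(x,\omega)=\min\{g^\top y \mid Wy=r(\omega)-T(\omega)x,\ y\ge0\}.
\end{align}
In a data-driven setting, $\Omega$ and $\PP$ are accessible only through independent observations from a distribution $P^\star$.

Gangammanavar and Bansal \cite{GB} designed the DRSD method for this setting. It extends the stochastic decomposition (SD) method of Higle and Sen \cite{HS91}. Each iteration adds one observation, solves \eqref{eq:sub} twice, and treats all earlier observations with dual vertices found before. The main theorem of \cite{GB} states that, with probability one, the incumbent solutions $\hat x^k$ have a subsequence whose accumulation points solve \eqref{eq:problem}. It says nothing about the other incumbents, or about how long one must wait for a good one.

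Two features of the method make these questions difficult. First, a cut can be far from tight at the point where it is generated, because the dual vertices that matter to the worst-case distribution may be missing. A good incumbent can therefore be replaced by a bad one. Second, old cuts are scaled toward zero, so the model of the objective does not improve monotonically.

\subsection{Contributions}
Let $\Delta(x)=f(x)-f^*$ denote the optimality gap.
\begin{enumerate}
\item \emph{Convergence of the Entire Sequence}: We prove that $\Delta(\hat x^k)\to0$ with probability one, so that every accumulation point of the incumbents is optimal (Theorem~\ref{thm:main}(a)). This holds for any compactly supported $P^\star$ and for a general family of ambiguity sets.
\item \emph{A Nonasymptotic Rate}: Suppose that balls of radius $\delta$ have probability at least a constant times $\delta^s$, with $s\ge1$, and put
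\[
\nu=s+\frac{n-1}{2}.
\]
Then $\frac1k\sum_{j\le k}\E\,\Delta(\hat x^j)$ is at most a constant times the sum of $k^{-1/\nu}$ and the average error in the ambiguity set (Theorem~\ref{thm:main}(b)). For moment-based and Wasserstein sets, the total is $O(k^{-1/\max\{\nu,2\}})$.
\item \emph{A Matching Lower Bound}: If ball probabilities are also at most of order $\delta^s$, then for each of these ambiguity sets there are instances with average gap of order $k^{-1/\nu}$ (Theorem~\ref{thm:lower}). The rate is thus exact whenever $\nu\ge2$, and in particular for all $n\ge3$. The average cannot be replaced by the gap of the last incumbent (Proposition~\ref{prop:last}).
\end{enumerate}
The exponent has a simple meaning. At accuracy $\eps$, the method may have to explore $\eps^{-(n-1)/2}$ regions of $\X$, and in each region it may need $\eps^{-s}$ new observations to find the relevant dual vertices.

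\subsection{Related work}
The subsequence guarantee of \cite{GB} has the same form as the guarantees for risk-neutral SD in \cite{HS91,HS94}. Stronger results are available for risk-neutral SD with a proximal term in the master problem. Sen and Liu \cite{SL} proved convergence of its incumbent sequence, and Liu and Sen \cite{LS} obtained a sublinear rate for problems with a quadratic first stage. We know of no whole-sequence theorem and no rate for the method of \cite{GB}, which has a linear master problem and a worst-case expectation.

Complexity bounds are known for other decomposition methods. Examples are the adaptive sampling method of Pasupathy and Song \cite{PS}, the inexact regularized L-shaped method of Birge, Lu and Zhou \cite{BLZ}, and the methods of Zhang, Ahmed and Lan \cite{ZAL} for distributionally robust problems with finitely many scenarios. For stochastic dual dynamic programming, Lan \cite{Lan} counts saturated regions of the state space, an idea that we also use. Lecl\`ere \cite{Lec} recently bounded the expected number of bad iterations of that method by $O(\eps^{-(n+1)})$ in state dimension $n$. His analysis assumes nondecreasing models and takes the inexactness of the cuts as an input. In DRSD the models are not monotone, and bounding the inexactness is the main task.

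Approximation of ambiguity sets is studied by Sun and Xu \cite{SX}, Liu, Pichler and Xu \cite{LPX}, and Liu, Yuan and Zhang \cite{LYZ}. Proposition~\ref{prop:sets} is an estimate of this known kind, included for completeness. The exponent $(n-1)/2$ is familiar from the approximation of convex bodies \cite{Dud}. Proposition~\ref{prop:cover} is a version, for Dikin ellipsoids, of the Macbeath-region coverings of Arya, da Fonseca and Mount \cite{AFM} and Abdelkader and Mount \cite{AM}. The use of separated points on a sphere to slow down a cutting-plane method goes back to Nemirovski's example for Kelley's method; see \cite[\S3.3.2]{Nes}.

\subsubsection*{Organization}
The approximations used by DRSD are described in \S\ref{sect:approx}, and the method is stated in \S\ref{sect:alg}. We prove convergence and the upper bound in \S\ref{sect:conv}, and the lower bounds in \S\ref{sect:lower}. Conclusions follow in \S\ref{sect:concl}.

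\subsubsection*{Notations and Definitions}
The norm $\|\cdot\|$ is Euclidean, $u_+=\max\{u,0\}$, and $\ln_+u=(\ln u)_+$. The metric on $\Omega$ is $d$, its closed balls are $B(\omega,\delta)$, and $\mathbf 1_\omega$ is the point mass at $\omega$. The Wasserstein (Kantorovich) distance $\dw(P,P')$ is the supremum of $\E_P[F]-\E_{P'}[F]$ over $1$-Lipschitz functions $F$. The associated Hausdorff distance between sets of distributions is $\mathbb H$.

\section{Approximations of the Ambiguity Set and the Recourse Function}\label{sect:approx}
We work in the setting of \cite{GB}, in the following form.
\begin{enumerate}[label=(A\arabic*)]
\item $\X$ is a nonempty polytope in $\RR^n$. We take $n\ge2$, adding a variable fixed at zero if necessary.
\item The dual region $\Pi=\{\pi\mid W^\top\pi\le g\}$ is nonempty and compact, and $Q\ge0$ on $\X\times\Omega$.
\item Only $r$ and $T$ depend on $\omega$, and they are Lipschitz. (Continuity suffices for convergence; see Remark~\ref{rem:hyp}.)
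\item $(\Omega,d)$ is compact and is the support of $P^\star$. The observations $\omega^1,\omega^2,\dots$ are independent with law $P^\star$. The set $\PP$ is a nonempty closed set of distributions on $\Omega$.
\end{enumerate}
These assumptions hold throughout. For rates, we use one or both of the following conditions, with constants $s\ge1$ and $\underline a,\bar a>0$:
\begin{align}
P^\star(B(\omega,\delta))&\ge\underline a\,\delta^s &&\text{for all }\omega\in\Omega,\ 0<\delta\le\diam\Omega,\label{eq:masslow}\\
P^\star(B(\omega,\delta))&\le\bar a\,\delta^s &&\text{for all }\omega\in\Omega,\ \delta>0.\label{eq:massup}
\end{align}
Both hold for a density that is bounded above and away from zero on a convex body in $\RR^s$. A finitely supported distribution satisfies \eqref{eq:masslow} with $s=1$.

\subsection{The Ambiguity Set}
Let $\Omega^k=\{\omega^1,\dots,\omega^k\}$, and let $\widehat P^k$ be the empirical distribution. In iteration $k$, the method replaces $\PP$ by a nonempty closed set $\PPh^k$ of distributions on $\Omega^k$, built from the first $k$ observations. As in \cite{GB}, we always require two properties.
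\begin{enumerate}[label=(B\arabic*)]
\item If $P\in\PPh^{k-1}$, then $\frac{k-1}{k}P+\frac1k\mathbf 1_{\omega^k}\in\PPh^k$.
\item The error $\eta_k:=\mathbb H(\PPh^k,\PP)$ tends to zero with probability one.
\end{enumerate}
By induction, (B1) gives $\widehat P^k\in\PPh^k$. The lower bounds use a third property.
\begin{enumerate}[label=(B\arabic*),start=3]
\item There is $\alpha\in(0,1]$ such that every point of $\Omega$ has mass at least $\alpha$ under some $P\in\PP$. With probability one, for all large $k$, every point of $\Omega^k$ has mass at least $\alpha$ under some $P\in\PPh^k$.
\end{enumerate}

The two families studied in \cite{GB} are as follows. For a Lipschitz map $\psi:\Omega\to\RR^q$, the \emph{moment-based} sets are
\[
\PP=\{P\mid \E_P\psi=\E_{P^\star}\psi\},\qquad
\PPh^k=\{P\text{ on }\Omega^k\mid \E_P\psi=\E_{\widehat P^k}\psi\}.
\]
For a radius $R>0$, the \emph{Wasserstein} sets are
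\[
\PP=\{P\mid \dw(P,P^\star)\le R\},\qquad
\PPh^k=\{P\text{ on }\Omega^k\mid \dw(P,\widehat P^k)\le R\}.
\]

\begin{proposition}\label{prop:sets}
Both families satisfy \textup{(B1)--(B3)}. Under \eqref{eq:masslow}, they satisfy
\[
\E\,\eta_k=O\big(k^{-1/2}+k^{-1/s}\ln(k+1)\big).
\]
\end{proposition}
\begin{proof}
The proof is given in Appendix~\ref{sect:proofs}.
\end{proof}

\subsection{The Recourse Function}
Write $A_\pi(x,\omega)=\pi^\top[r(\omega)-T(\omega)x]$. By duality and (A2),
\[
Q(x,\omega)=\max_{\pi\in\Pi\cup\{0\}}A_\pi(x,\omega)\qquad\text{on }\X\times\Omega .
\]
We use this formula to extend $Q$, and hence $f$, to all $x\in\RR^n$. We call an instance \emph{normalized} if $\X$ lies in a ball of radius one and, for all $\pi\in\Pi$, $x\in\X$ and $\omega\in\Omega$,
\[
\|c\|+\|T(\omega)^\top\pi\|\le1,\qquad Q(x,\omega)\le1,\qquad A_\pi(x,\cdot)\text{ is $1$-Lipschitz}.
\]
Any instance becomes normalized after a change of the units of $x$ and of cost, and we assume that this has been done. Then $f$ is convex and $1$-Lipschitz on $\RR^n$, and $0\le\Delta\le2$ on $\X$.

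The method stores a growing list $\Pi^k$ consisting of $0$ and some vertices of $\Pi$. Define
\[
Q^k(x,\omega)=\max_{\pi\in\Pi^k}A_\pi(x,\omega),\qquad
\QQ^k(x)=\max_{P\in\PPh^k}\E_P[Q^k(x,\omega)],\qquad
\phi^k(x)=c^\top x+\QQ^k(x).
\]
We have $0\le Q^{k-1}\le Q^k\le Q$. For $x,x'\in\X$, the function $Q(x,\cdot)$ is $1$-Lipschitz and $Q(2x'-x,\cdot)$ is $3$-Lipschitz. Hence
\begin{align}\label{eq:upper}
\phi^k(x)\le f(x)+\eta_k,\qquad \phi^k(2x'-x)\le f(2x'-x)+3\eta_k .
\end{align}
The limit of $Q^k$ can be smaller than $Q$, so lower bounds need a separate argument. They will come from the following inequality.

\begin{proposition}\label{prop:reflect}
Let $x,x'\in\X$. If $\Pi^k$ contains an optimal dual solution of \eqref{eq:sub} at $(x',\omega')$, then
\[
Q^k(x,\omega)\ge2Q(x',\omega)-Q(2x'-x,\omega)-4d(\omega,\omega')\qquad\text{for all }\omega\in\Omega.
\]
\end{proposition}
\begin{proof}
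Let $\pi$ be that solution. The $1$-Lipschitz functions $A_\pi(x',\cdot)$ and $Q(x',\cdot)$ agree at $\omega'$, so $A_\pi(x',\omega)\ge Q(x',\omega)-2d(\omega,\omega')$. Now use $A_\pi(x,\omega)=2A_\pi(x',\omega)-A_\pi(2x'-x,\omega)$ and $A_\pi\le Q$.
\end{proof}

\section{The DRSD Method}\label{sect:alg}
Fix $\gamma\in(0,1)$ and $\hat x^0\in\X$, and set $\Pi^0=\{0\}$ and $f^0(x)=c^\top x$. Iteration $k\ge1$ of the method in \cite[\S3]{GB} has five steps.
\begin{enumerate}
\item Choose a \emph{candidate} $x^k\in\arg\min_{x\in\X}f^{k-1}(x)$. We call $x^k$ and $\hat x^{k-1}$ the \emph{trial points} of the iteration.
\item Draw $\omega^k$. Solve \eqref{eq:sub} for $\omega^k$ at both trial points, and append the two optimal dual vertices to $\Pi^{k-1}$ to form $\Pi^k$.
\item For each trial point $x$ and each $\omega\in\Omega^k$, select $\pi(\omega)\in\Pi^k$ maximizing $A_\pi(x,\omega)$ (the \emph{argmax step}). Find $P\in\PPh^k$ attaining $\QQ^k(x)$, and form the cut $\E_P[A_{\pi(\omega)}(\cdot,\omega)]$. Denote the cuts at $x^k$ and $\hat x^{k-1}$ by $\ell^k$ and $\hat\ell^k$.
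\item Multiply all older cuts by $(k-1)/k$. The new model is
\[
f^k(x)=c^\top x+\max\Big\{0,\ \max_{j\le k}\frac jk\,\ell^j(x),\ \max_{j\le k}\frac jk\,\hat\ell^j(x)\Big\}.
\]
\item Set $\hat x^k=x^k$ if
\begin{align}\label{eq:test}
f^k(x^k)-f^k(\hat x^{k-1})<\gamma\,[f^{k-1}(x^k)-f^{k-1}(\hat x^{k-1})],
\end{align}
and set $\hat x^k=\hat x^{k-1}$ otherwise.
\end{enumerate}
We adopt two conventions, neither of which is needed in \S\ref{sect:conv}. The trivial cut $0$ is in the model from the start, and the argmax step returns the first maximizer in the list $\Pi^k$. All other choices among optimal solutions may follow any measurable rule that does not use future observations.

The next property is essentially \cite[Theorem 3.1]{GB}.
\begin{lemma}\label{lem:valid}
For $k\ge2$, we have $\QQ^k\ge\frac{k-1}k\QQ^{k-1}$. For $k\ge1$, we have $f^k\le\phi^k$ on $\RR^n$, with equality at both trial points of iteration $k$.
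\end{lemma}
\begin{proof}
The first claim follows from (B1) and $Q^k\ge Q^{k-1}\ge0$. It gives $\frac jk\max\{\ell^j,\hat\ell^j\}\le\frac jk\QQ^j\le\QQ^k$ for $j\le k$. Each new cut equals $\QQ^k$ at its own trial point.
\end{proof}

\section{Convergence Analysis}\label{sect:conv}
We partition $\X$ into cells, which are used only in the analysis. After enough visits to a cell, the stored vertices evaluate $f$ accurately throughout it. From then on, a prompt return of the candidate to the cell forces the incumbent to be nearly optimal.

Fix $\eps\in(0,2]$ and an optimal solution $x^*$, and put
\[
\kappa=\frac{\gamma(1-\gamma)}{32},\qquad \lambda=\frac{\kappa}{20n}.
\]

\begin{proposition}\label{prop:cover}
Let $0<t\le4$ and $\X_t=\{x\in\X\mid\Delta(x)\le t\}$. There are at most $C(n,\gamma)\,t^{-(n-1)/2}$ centers $z\in\X_t$, each with an inner-product norm $\|\cdot\|_z$, such that the ellipsoids $\{x\mid\|x-z\|_z\le\lambda\}$ cover $\X_t$ and
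\begin{align}\label{eq:flat}
|f(y)-f(z)|\le2t\,\|y-z\|_z\qquad\text{for all }y\in\RR^n\text{ with }\|y-z\|_z\le1.
\end{align}
\end{proposition}
\begin{proof}
The convex body $\K=\{y\in\RR^n\mid f(y)\le f^*+2t,\ \|y-x^*\|\le6\}$ contains the ball of radius $t$ about every point of $\X_t$. By \cite[Theorem 2.5.1]{NN}, it has a self-concordant barrier $\Phi$ whose parameter $\vartheta$ depends only on $n$. The Hessian of $\Phi$ is positive definite. Put $\|v\|_z^2=v^\top\nabla^2\Phi(z)v$ and $E(z,\mu)=\{y\mid\|y-z\|_z\le\mu\}$. We use three standard facts, valid for every interior point $z$ of $\K$ \cite[Theorem 2.1.1, Proposition 2.3.2]{NN}:
\begin{enumerate}[label=(\roman*)]
\item $E(z,1)\subseteq\K$;
\item $\frac12\|v\|_z\le\|v\|_y\le2\|v\|_z$ for all $v\in\RR^n$ and $y\in E(z,\frac12)$;
\item $\nabla\Phi(z)^\top(y-z)\le\vartheta$ for all $y\in\K$.
\end{enumerate}
For $z\in\X_t$, fact (i) gives $f\le f(z)+2t$ on $E(z,1)$. Convexity yields the upper bound on $f(y)-f(z)$ in \eqref{eq:flat}. The lower bound follows from $f(y)\ge2f(z)-f(2z-y)$.

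Let $\mu=\lambda/5$. Consider a family of points $z\in\X_t$ whose ellipsoids $E(z,\mu)$ are pairwise disjoint. We bound its size with the measure $\mathrm{vol}_\Phi(dy)=\sqrt{\det\nabla^2\Phi(y)}\,dy$. By (ii), each ellipsoid has measure at least $(\mu/2)^n$ times the volume of the unit ball. Each $y\in E(z,\mu)$ is the midpoint of $z$ and a point of $\K$, so its distance from $\partial\K$ is at least $t/2$.

Let $L_\delta$ be the set of points of $\K$ whose distance from $\partial\K$ lies in $[\delta,2\delta)$. Its volume is at most $C(n)\delta$, by the coarea formula and the monotonicity of surface area for convex bodies. By (iii), $\|\nabla\Phi\|\le\vartheta/\delta$ on $L_\delta$. Since $\nabla\Phi$ is injective, a change of variables gives $\int_{L_\delta}\det\nabla^2\Phi\le C(n)\delta^{-n}$. The Cauchy--Schwarz inequality now gives
\[
\mathrm{vol}_\Phi(L_\delta)\le C(n)\,\delta^{-(n-1)/2}.
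\]
Summing over $\delta=t/2,t,2t,\dots$ shows that the family has at most $C(n,\gamma)t^{-(n-1)/2}$ members.

Take a maximal family. For each $x\in\X_t$, the ellipsoid $E(x,\mu)$ meets some $E(z,\mu)$ at a point $y$. Two applications of (ii) give $\|x-z\|_z\le4\|x-y\|_x+\|y-z\|_z\le5\mu=\lambda$.
\end{proof}

Apply the proposition at the \emph{levels} $t=\eps,2\eps,4\eps,\dots$, up to the first one that is at least $2$. For $x\in\X$, let $t(x)$ be the smallest level with $\Delta(x)\le t(x)$. Then
\begin{align}\label{eq:level}
t(x)=\eps\ \text{ if }\Delta(x)\le\eps,\qquad t(x)<2\Delta(x)\ \text{ otherwise}.
\end{align}
Assign $x$ to the first center $z$ of level $t(x)$ with $\|x-z\|_z\le\lambda$. Points with the same level and center form a \emph{cell}. The cells are deterministic. Summing over levels shows that there are at most
\[
G:=\big\lceil C'(n,\gamma)\,\eps^{-(n-1)/2}\big\rceil
\]
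of them.

For each center $z$, fix $P_z\in\PP$ attaining the maximum in $f(z)$. An iteration \emph{visits} a cell if one of its trial points lies there. Let $S$ be the set of observations drawn in the visits to a given cell before iteration $k$. The cell is \emph{saturated} at iteration $k$ if $S\ne\emptyset$ and
\[
\E_{P_z}[d(\omega,S)]\le\kappa\eps/4,
\]
where $z$ is its center. The vertices obtained in these visits come from different points of the cell. The next lemma shows that together they serve all of its points.

\begin{lemma}\label{lem:sat}
If the cell of $x\in\X$ is saturated at iteration $k$, then $\phi^k(x)\ge f(x)-2\kappa t(x)-\eta_k$.
\end{lemma}
\begin{proof}
Let $z$ and $t$ be the center and level of the cell, and put $F(y,\omega)=c^\top y+Q(y,\omega)$. Choose a basis $v_1,\dots,v_n$ that is orthonormal for $\|\cdot\|_z$, and set
\[
\Gamma(\omega)=\sum_{i=1}^n\big[F(z+v_i,\omega)+F(z-v_i,\omega)-2F(z,\omega)\big].
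\]
We have $\E_{P_z}F(y,\omega)\le f(y)$ for all $y$, with equality at $z$. Hence \eqref{eq:flat} gives $\E_{P_z}\Gamma\le4nt$.

Fix $\omega$ and a subgradient $\zeta$ of $F(\cdot,\omega)$ at $z$. The function $D(y)=F(y,\omega)-F(z,\omega)-\zeta^\top(y-z)$ is convex and nonnegative, and $D(z)=0$. Let $y=z+\sum_i\beta_iv_i$ with $\|y-z\|_z\le3\lambda$. Then $\sum_i|\beta_i|\le3\lambda\sqrt n\le1$, and therefore
\[
D(y)\le\sum_i|\beta_i|\,D(z+\operatorname{sign}(\beta_i)v_i)\le\|y-z\|_z\,\Gamma(\omega).
\]
Consequently, for every $x'$ in the cell,
\[
2F(x',\omega)-F(2x'-x,\omega)-F(x,\omega)=2D(x')-D(2x'-x)-D(x)\ge-4\lambda\Gamma(\omega).
\]
Apply Proposition~\ref{prop:reflect} to the point of $S$ nearest to $\omega$ and the trial point in the cell with which it was paired. This gives
\[
c^\top x+Q^k(x,\omega)\ge F(x,\omega)-4\lambda\Gamma(\omega)-4d(\omega,S)\qquad\text{for all }\omega\in\Omega.
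\]
By convexity and \eqref{eq:flat}, $\E_{P_z}F(x,\omega)\ge2f(z)-f(2z-x)\ge f(x)-4\lambda t$. Hence
\[
c^\top x+\E_{P_z}Q^k(x,\omega)\ge f(x)-(4+16n)\lambda t-\kappa\eps\ge f(x)-2\kappa t .
\]
Finally, $Q^k(x,\cdot)$ is $1$-Lipschitz, and $\PPh^k$ contains a distribution within distance $\eta_k$ of $P_z$.
\end{proof}

\begin{lemma}\label{lem:U}
Let $U$ be the number of iterations, over the infinite run, that visit an unsaturated cell. Then $\E\,U<\infty$. Under \eqref{eq:masslow}, $\E\,U\le C(n,s,\underline a,\gamma)\,\eps^{-\nu}$.
\end{lemma}
\begin{proof}
Let $m$ be the least positive integer with $\sup_\omega\E\,d(\omega,\Omega^m)\le\kappa\eps/8$. It exists because $\Omega$ is compact and every ball has positive probability. Under \eqref{eq:masslow},
\[
\E\,d(\omega,\Omega^m)\le\int_0^\infty\exp(-m\underline a\delta^s)\,d\delta\le(\underline am)^{-1/s},
\]
so $m=O(\eps^{-s})$.

The trial points of an iteration are determined before its observation is drawn. Thus the observations drawn at successive visits to a fixed cell form an initial segment of an i.i.d.\ sequence with law $P^\star$. Split this sequence into groups of $m$. By Fubini's theorem and Markov's inequality, each group alone satisfies the saturation inequality with probability at least $1/2$, independently of the other groups. The expected number of visits while the cell is unsaturated is therefore at most $2m$. Hence $\E\,U\le2mG$.
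\end{proof}

Call iteration $k\ge2$ \emph{regular} if it visits only saturated cells and $\max\{\eta_{k-1},\eta_k\}\le\kappa\eps$. In a regular iteration, \eqref{eq:upper} and Lemmas~\ref{lem:valid} and~\ref{lem:sat} give
\begin{align}
&f^k(x)\ge f(x)-3\kappa t(x)\quad\text{at both trial points},\label{eq:reg1}\\
&\max\{f^{k-1},f^k\}\le f+\kappa\eps\ \text{ on }\X,\qquad f^{k-1}(x^k)\le f^{k-1}(x^*)\le f^*+\kappa\eps.\label{eq:reg2}
\end{align}
The next two lemmas show that regular iterations produce a good incumbent and then keep the incumbent good.

\begin{lemma}\label{lem:repeat}
Let $j<k$ be regular iterations with $j/k\ge1-\kappa\eps$. If $x^j$ and $x^k$ lie in the same cell, then $\Delta(\hat x^k)\le\eps$.
\end{lemma}
\begin{proof}
Let $t$ be the level of the cell, and put $y=2x^j-x^k$. By \eqref{eq:flat},
\[
2f(x^j)-f(y)\ge f(x^k)-12\lambda t\ge f(x^k)-\kappa t.
\]
The affine function $c^\top x+\ell^j(x)$ lies below $\phi^j$ and equals $f^j$ at $x^j$. So \eqref{eq:reg1} and \eqref{eq:upper} give
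\[
c^\top x^k+\ell^j(x^k)\ge2\,[f(x^j)-3\kappa t]-[f(y)+3\kappa\eps]\ge f(x^k)-10\kappa t .
\]
Since $\ell^j(x^k)\le1$, scaling the cut by $j/(k-1)$ lowers this value by at most $\kappa\eps$. Thus
\begin{align}\label{eq:modelgood}
f^{k-1}(x^k)\ge f(x^k)-11\kappa t .
\end{align}
With \eqref{eq:reg2}, this gives $\Delta(x^k)\le12\kappa t<t/2$. By \eqref{eq:level}, $t=\eps$. The claim follows if the candidate is accepted.

Suppose that it is rejected and that $\hat\Delta:=\Delta(\hat x^{k-1})>\eps$. By \eqref{eq:level}--\eqref{eq:modelgood}, the left side of \eqref{eq:test} is at most $13\kappa\eps-(1-6\kappa)\hat\Delta$, and the right side is at least $-\gamma\hat\Delta-12\kappa\eps$. Rejection therefore implies $(1-\gamma-6\kappa)\hat\Delta\le25\kappa\eps$. This is impossible, because $1-\gamma\ge32\kappa$.
\end{proof}

\begin{lemma}\label{lem:trap}
If iterations $k-1$ and $k$ are regular and $\Delta(\hat x^{k-1})\le\eps$, then $\Delta(\hat x^k)\le\eps$.
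\end{lemma}
\begin{proof}
We may assume that the candidate is accepted. The point $\hat x^{k-1}$ has level $\eps$ and was a trial point of iteration $k-1$. Hence $f^{k-1}(\hat x^{k-1})\ge f(\hat x^{k-1})-3\kappa\eps$. Substituting this and \eqref{eq:reg2} into \eqref{eq:test} gives
\[
f^k(x^k)-f^*<(1-\gamma)\Delta(\hat x^{k-1})+5\kappa\eps\le(1-\gamma+5\kappa)\eps .
\]
If $\Delta(x^k)>\eps$, then \eqref{eq:level} and \eqref{eq:reg1} give $f^k(x^k)-f^*>(1-6\kappa)\eps$. The two bounds contradict $\gamma\ge32\kappa$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Assume \textup{(A1)--(A4)}, \textup{(B1)} and \textup{(B2)}, and let $\gamma\in(0,1)$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item With probability one, $f(\hat x^k)\to f^*$, and every accumulation point of $\{\hat x^k\}$ solves \eqref{eq:problem}.
\item Suppose that \eqref{eq:masslow} holds, and let $\nu=s+(n-1)/2$. There is a constant $C$, depending only on $n,s,\underline a$ and $\gamma$, such that for every normalized instance and every $k\ge1$,
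\[
\frac1k\sum_{j=1}^k\E\,\Delta(\hat x^j)\le C\,k^{-1/\nu}+\frac{64}{\gamma(1-\gamma)}\cdot\frac1k\sum_{j=1}^k\E\,\eta_j .
\]
For moment-based and Wasserstein sets, the right side is $O(k^{-1/\max\{\nu,2\}})$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $k_0=G/(\kappa\eps)$.

(a) By Lemma~\ref{lem:U} and (B2), with probability one all iterations from some index $j_0\ge k_0$ onward are regular. Two of the candidates $x^{j_0},\dots,x^{j_0+G}$ share a cell, and $j_0/(j_0+G)\ge1-\kappa\eps$. Lemma~\ref{lem:repeat} gives an incumbent with gap at most $\eps$. By Lemma~\ref{lem:trap}, all later incumbents have gap at most $\eps$. Apply this with $\eps=1,\frac12,\frac13,\dots$, and use the continuity of $f$.

(b) Let $N_\eps=\#\{j\le k\mid\Delta(\hat x^j)>\eps\}$. At most $1+U+2\,\#\{j\le k\mid\eta_j>\kappa\eps\}$ of the first $k$ iterations are not regular. Cover $(k_0,k]$ by the intervals
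\[
\big(k_0\exp((i-1)\kappa\eps),\ k_0\exp(i\kappa\eps)\big],\qquad i=1,2,\dots
\]
At most $1+\ln_+(k/k_0)/(\kappa\eps)$ of them are needed. In each interval, all but at most $G$ regular iterations have their candidate in the same cell as an earlier regular iteration of that interval. Lemma~\ref{lem:repeat} applies to all of these. Hence
\begin{align}\label{eq:count}
N_\eps\le1+U+2\,\#\{j\le k\mid\eta_j>\kappa\eps\}+k_0\big(2+\ln_+(k/k_0)\big).
\end{align}
The last term is increasing in $k_0$, and $k_0=O(\eps^{-(n+1)/2})=O(\eps^{-\nu})$ because $s\ge1$. For $\eps_0:=k^{-1/\nu}\le\eps\le2$, Lemma~\ref{lem:U} therefore gives
\[
\E\,N_\eps\le C_1\eps^{-\nu}\big(1+\ln(k\eps^\nu)\big)+2\sum_{j\le k}\Pr(\eta_j>\kappa\eps),
\]
where $C_1=C_1(n,s,\underline a,\gamma)$. Since $\sum_{j\le k}\Delta(\hat x^j)=\int_0^2N_\eps\,d\eps$ and $N_\eps\le k$, we obtain
\[
\sum_{j\le k}\E\,\Delta(\hat x^j)\le k\eps_0+C_1k\eps_0\int_1^\infty v^{-\nu}(1+\nu\ln v)\,dv+\frac2\kappa\sum_{j\le k}\E\,\eta_j .
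\]
The integral is finite because $\nu\ge3/2$. The final assertion follows from Proposition~\ref{prop:sets} and $\nu>s$.
\end{proof}

By convexity, the bound in (b) also holds for the expected gap of the computable point $\frac1k\sum_{j\le k}\hat x^j$. The theorem covers the risk-neutral case as well, with $\PP=\{P^\star\}$ and $\PPh^k=\{\widehat P^k\}$.

\begin{remark}\label{rem:hyp}
Part (a) holds when $r$ and $T$ are only continuous. Add $\|r(\omega)-r(\omega')\|+\|T(\omega)-T(\omega')\|$ to the metric. The topology is unchanged, so by compactness (B2) is preserved. On the other hand, the value $\gamma=1$, which the preprint \cite{GB} allows, must be excluded. Take $\X=[0,1]$, $c=1$, $Q\equiv0$ and $\hat x^0=1$. For $\gamma=1$, the two sides of \eqref{eq:test} are always equal, and the incumbent never moves.
\end{remark}

\begin{remark}\label{rem:V}
A better bound holds when the number $V$ of vertices of $\Pi$ is small. In the definition of a regular iteration, replace saturation by the condition that $\max_\omega[Q-Q^{k-1}](x,\omega)\le2\kappa\eps$ at both trial points. Then \eqref{eq:reg1} and \eqref{eq:reg2} remain true. If the condition fails at $x$, the function $[Q-Q^{k-1}](x,\cdot)$ is positive on a ball of radius $\kappa\eps$. Under \eqref{eq:masslow}, a new vertex is then stored with conditional probability at least $\min\{1,\underline a(\kappa\eps)^s\}$. So \eqref{eq:count} holds with $\E\,U=O(V\eps^{-s})$. The same integration replaces $k^{-1/\nu}$ in (b) by $(V/k)^{1/s}\ln(k+1)+k^{-2/(n+1)}$.
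\end{remark}

\section{Worst-Case Instances}\label{sect:lower}
In this section we fix $n\ge2$, $\gamma\in(0,1)$, a distribution satisfying \eqref{eq:masslow} and \eqref{eq:massup}, and ambiguity sets satisfying (B1)--(B3). Constants may depend on these data. For a large horizon $k$, put $\eps=c_0k^{-1/\nu}$, where $c_0>0$ is a small constant chosen below.

We build an instance with many vertices of $\X$ at which a cost of order $\eps$ is revealed only by rare observations. Much smaller terms in the recourse function lead the method through these vertices one at a time.

\paragraph{First stage.}
Fix a unit vector $e$. Choose unit vectors $u_1,\dots,u_M$ at pairwise distance at least $3\sqrt\eps$, whose heights $z_i=e^\top u_i$ lie in $[-\frac12,\frac12]$ and are strictly increasing. A packing argument and a small perturbation allow $M\ge c_1\eps^{-(n-1)/2}$, with $c_1=c_1(n)>0$. Let $\chi=\min_i(z_{i+1}-z_i)$ and $\xi=\chi/6$, and define
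\begin{gather*}
y_i(x)=u_i^\top x-1+\eps,\qquad h_i(x)=z_i-e^\top x+\xi(1-u_i^\top x),\\
\Reg_i=\{x\mid\|x\|\le1,\ |h_i(x)|\le\xi y_i(x)\}.
\end{gather*}
A point of the unit ball with $y_i\ge0$ is within $\sqrt{2\eps}$ of $u_i$. Also, $e^\top x-z_i=\xi(\eps-y_i)-h_i$. It follows that on $\Reg_i$,
\begin{align}\label{eq:signs}
|e^\top x-z_i|\le\xi\eps,\qquad y_l<0\ \ (l\ne i),\qquad h_l<0\ \ (l<i),\qquad \chi/2\le h_l<2\ \ (l>i).
\end{align}
The function $h_i$ vanishes on the segment from $u_i$ to $\frac{z_i+\xi}{1+\xi z_i}e$, and $y_i$ changes sign along this segment. So there is $w_i\in\Reg_i$ with $h_i(w_i)=y_i(w_i)=0$, and then $e^\top w_i=z_i+\xi\eps$. Let
\[
\X=\conv\{u_1,w_1,\dots,u_M,w_M\},\qquad \hat x^0=u_1 .
\]
Note that $h_1\le0$ on $\X$.

\paragraph{Second stage.}
Fix $\omega_0\in\Omega$. By the pigeonhole principle, there is $\delta_0\in[\eps,2\eps]$ such that $\rho(\omega)=(d(\omega,\omega_0)-\delta_0)_+$ satisfies $P^\star(0<\rho\le\eps/k^2)\le k^{-2}$. Set
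\begin{gather*}
\sigma_i=\frac{\eps}{2k^2}\Big(\frac\chi5\Big)^i,\qquad \tau=\frac{\alpha^2\sigma_M\chi}{16k},\qquad c=\tau e,\\
Q(x,\omega)=\max\Big\{0,\ \max_{i\ge1}y_i(x)-\rho(\omega),\ \max_{i\ge2}\sigma_ih_i(x)-\rho(\omega)\Big\}.
\end{gather*}
The epigraph formulation of this maximum, with slack variables, has the form \eqref{eq:sub}. Its dual region is a simplex, with the vertex $0$ and one vertex for each \emph{piece} $y_i$ or $\sigma_ih_i$. We refer to these vertices as $y_i$ and $h_i$. Halving all costs normalizes the instance and does not affect the possible runs of the method.

Call $\omega$ a \emph{hit} if $\rho(\omega)=0$ and a \emph{miss} if $\rho(\omega)>\eps$. Let $p$ be the probability of a hit, and $p'$ the probability of not being a miss. Then
\begin{align}\label{eq:pp}
\underline a\eps^s\le p\le p'\le\bar a(3\eps)^s .
\end{align}
For a miss, the only optimal dual vertex is $0$. By \eqref{eq:signs} and the choice of the $\sigma_i$, only $y_i$ and $\sigma_{i+1}h_{i+1}$ can be a largest piece at a point of $\Reg_i$, for $i<M$. At $u_i$, the unique largest piece is $y_i$.

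\paragraph{Phases.}
Phase $1$ starts at iteration $1$. Phase $i$ ends with the first iteration in which the argmax step selects $h_{i+1}$, and phase $i+1$ starts at the next iteration. Call $j\in\{0,\dots,k\}$ \emph{clean} if
\begin{enumerate}[label=(C\arabic*)]
\item none of $\omega^1,\dots,\omega^j$ has $0<\rho\le\eps/k^2$;
\item at most $M-2$ of them are not misses;
\item for every $l$ with $k/2\le l\le j$, some $P\in\PPh^l$ gives mass at least $\alpha$ to the hits.
\end{enumerate}
If $j$ is clean, so is every smaller index. For $j=k$, condition (C1) fails with probability at most $1/k$, and (C2) with probability at most $kp'/(M-1)=O(c_0^\nu)$. Condition (C3) fails with probability $o(1)$, by (B3) and $kp\to\infty$. We fix $c_0$ so that, for large $k$, the index $k$ is clean with probability at least $1/2$.

\begin{lemma}\label{lem:phase}
Suppose that iteration $j\le k$ belongs to phase $i$ and that $j-1$ is clean. Then $i<M$ and $x^j\in\Reg_i$, and every scaled cut in $f^{j-1}$ is at most $\tau/2$ at $x^j$. If $y_i\notin\Pi^{j-1}$, then $x^j=u_i$.
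\end{lemma}
\begin{proof}
We use induction on $j$. The earlier trial points of a phase $l$ lie in $\Reg_1\cup\dots\cup\Reg_l$. So neither $y_l$ nor $h_{l+1}$ is stored before phase $l$. In particular, each completed phase contains an observation that is not a miss, and (C2) gives $i<M$.

The cuts in $f^{j-1}$ involve only the pieces $y_1,\dots,y_i$ and $h_2,\dots,h_i$. By \eqref{eq:signs}, all these cuts are nonpositive at $w_i$. Hence
\begin{align}\label{eq:cmp}
f^{j-1}(x^j)\le f^{j-1}(w_i)=\tau(z_i+\xi\eps).
\end{align}

Suppose that $i\ge2$, and let $l$ be the last iteration of phase $i-1$. At one of its trial points, $\sigma_ih_i$ was the first largest stored piece, and its value was in $(0,\eps/k^2)$. By (C1), the argmax step selected $h_i$ for all hits, of which there was at least one, and $0$ for all other observations. The cut was thus $\sigma_ih_i$ times the largest mass that a member of $\PPh^l$ gives to the hits. This mass is at least $1/l$, because $\widehat P^l\in\PPh^l$. After scaling, the coefficient of $h_i$ is at least $\sigma_i/k\ge2\tau$. Together with the trivial cut, this gives
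\begin{align}\label{eq:penalty}
f^{j-1}(x)\ge\tau e^\top x+2\tau h_i(x)_+=\tau\big[z_i+\xi(\eps-y_i(x))+|h_i(x)|\big]\qquad\text{for }x\in\X.
\end{align}
This also holds for $i=1$, since $h_1\le0$ on $\X$.

Comparing \eqref{eq:cmp} and \eqref{eq:penalty} gives $x^j\in\Reg_i$. By \eqref{eq:cmp} and \eqref{eq:signs}, every scaled cut is at most $2\tau\xi\eps\le\tau/2$ at $x^j$. If $y_i$ is not stored, then $f^{j-1}(u_i)=\tau z_i$, and \eqref{eq:penalty} shows that $u_i$ is the unique minimizer.
\end{proof}

Call iteration $j$ \emph{counted} if $k/2<j\le k$ and $j-1$ is clean. The counted iterations form an interval, and all of them except possibly the last are clean. A counted iteration $j$ of phase $i$ is
\begin{itemize}
\item \emph{fresh} if $y_i\notin\Pi^{j-1}$;
\item \emph{descending} if it is not fresh and $y_i(x^j)\ge\sigma_{i+1}\chi/2$;
\item \emph{waiting} otherwise.
\end{itemize}
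Whether $j$ is counted, and its type, are determined before $\omega^j$ is drawn.

\begin{lemma}\label{lem:types}
For large $k$, the following statements hold.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $j$ is a clean fresh iteration of phase $i$ and $\omega^j$ is a miss, then $\hat x^j=u_i$.
\item If $j$ is waiting and $\omega^j$ is a hit, then the phase ends at $j$.
\item A phase contains at most $L:=2+4\alpha^{-1}\ln k$ descending iterations.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) All candidates of the phase so far equal $u_i$. So neither $y_i$ nor $h_{i+1}$ is in $\Pi^j$, and $f^j(u_i)=f^{j-1}(u_i)=\tau z_i$. We may assume that $\hat x:=\hat x^{j-1}\ne u_i$. Then $\hat x\in\Reg_l$ for some $l<i$, and $\hat x$ is a trial point in both iterations $j-1$ and $j$. By Lemma~\ref{lem:valid}, test \eqref{eq:test} reads
\[
(1-\gamma)\,\tau\,e^\top(u_i-\hat x)<\QQ^j(\hat x)-\gamma\QQ^{j-1}(\hat x).
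\]
The left side is at most $2(1-\gamma)\tau$. The vertex $h_i$ is stored and a hit has been observed, so $\QQ^{j-1}(\hat x)\ge\sigma_i\chi/(2k)$. By Lemma~\ref{lem:valid}, for $k\ge4/(1-\gamma)$ the right side is at least
\[
(1-\gamma-1/j)\,\QQ^{j-1}(\hat x)\ge(1-\gamma)\frac{\sigma_M\chi}{4k}>2(1-\gamma)\tau.
\]
So the candidate is accepted.

(b) If $j$ is in phase $i$, then $\sigma_{i+1}h_{i+1}$ is positive at $x^j$ and is the unique largest piece there. It is therefore stored, and it is selected for $\omega^j$.

(c) Let $j<j'$ be counted iterations of phase $i$, with $j$ descending, and put $y=y_i(x^j)$. Then $j$ is clean and does not end the phase, so the argmax step at $x^j$ selects only $y_i$ or $0$. Thus $\ell^j=\beta y_i-\beta'$ with $0\le\beta\le1$ and $\beta'\ge0$. By (C3), $\beta y-\beta'=\QQ^j(x^j)\ge\alpha y$. Hence $\beta\ge\alpha$ and $\beta'/\beta\le(1-\alpha)y$. By (C1), $\beta'=0$ if $y\le\eps/k^2$.

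In $f^{j'-1}$, this cut is scaled by a factor of at least $1/2$. Lemma~\ref{lem:phase} gives $\ell^j(x^{j'})\le\tau$, so
\[
y_i(x^{j'})\le\frac{\beta'}{\beta}+\frac\tau\alpha,\qquad\text{where}\quad\frac\tau\alpha<\frac\alpha2\cdot\frac{\sigma_{i+1}\chi}{2}\le\frac\alpha2\,y .
\]
Thus $y_i(x^{j'})\le(1-\alpha/2)y$, and $j'$ is waiting if $y\le\eps/k^2$. The bound follows because $y_i\le\eps$ on $\X$.
\end{proof}

\begin{theorem}\label{thm:lower}
Fix $n\ge2$, $\gamma\in(0,1)$, a distribution satisfying \eqref{eq:masslow} and \eqref{eq:massup}, and ambiguity sets satisfying \textup{(B1)--(B3)}. There is $c_*>0$ with the following property. For every large $k$, there are a normalized instance and a starting point such that
\[
\frac1k\sum_{j=1}^k\E\,\Delta(\hat x^j)\ge c_*\,k^{-1/\nu},
\]
whichever optimal solutions are chosen in the master, second-stage and worst-case distribution problems. Consequently, for moment-based and Wasserstein sets with $\nu\ge2$, the supremum of the left side over normalized instances and starting points is $\Theta(k^{-2/(n+2s-1)})$.
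\end{theorem}
\begin{proof}
Let $N_F$, $N_D$ and $N_W$ be the numbers of fresh, descending and waiting iterations. Let $J$ be the number of phases that contain a counted iteration. By Lemma~\ref{lem:types}(b), each phase has at most one waiting iteration with a hit, so $p\,\E N_W\le\E J$. By Lemma~\ref{lem:types}(c), $N_D\le LJ$.

Apart from the first and the last, each of the $J$ phases is completed and consists of counted iterations. Such a phase contains an observation that is not a miss, and the first one occurs in a fresh iteration. Hence $\E J\le2+p'\,\E N_F$. With probability at least $1/2$, at least $k/2$ iterations are counted. Therefore
\[
k/4\le\E N_F+(L+1/p)\,(2+p'\,\E N_F).
\]
By \eqref{eq:pp}, the ratio $p'/p$ is bounded, $L\le1/p$ for large $k$, and $1/p=o(k)$ because $s<\nu$. It follows that $\E N_F\ge c_2k$ for some constant $c_2>0$.

By Lemma~\ref{lem:types}(a), the expected number of $j\le k$ with $\hat x^j\in\{u_1,\dots,u_M\}$ is at least $(1-p')c_2k-1$. Property (B3) at $\omega_0$ gives $f(u_i)\ge\alpha\eps-\tau$, while $f^*\le f(w_1)\le\tau+\eps/k^2$. So $\Delta(u_i)\ge\alpha\eps/2$ for large $k$. After halving the costs, this proves the lower bound. The last statement follows from Theorem~\ref{thm:main}(b) and Proposition~\ref{prop:sets}.
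\end{proof}

\begin{remark}
Suppose that the master problem returns a vertex of $\X$ whenever one is optimal. Then even the best incumbent can be this slow. Delete the pieces $h_i$, and take $c=0$ and $\X=\conv\{u_1,\dots,u_M\}$. The midpoint of $u_1$ and $u_2$ has cost zero. While some $y_i$ is not stored, $u_i$ minimizes the model, so all trial points are vertices of $\X$. A miss stores no piece, and any other observation stores at most two. For small $c_0$, with probability at least $1/2$, all of the first $k$ incumbents therefore have gap at least $\alpha c_0k^{-1/\nu}$.
\end{remark}

Finally, we show that Theorem~\ref{thm:main}(b) has no analogue for a single prescribed incumbent. The convergence in Theorem~\ref{thm:main}(a) is not uniform over instances.

\begin{proposition}\label{prop:last}
In the setting of Theorem~\ref{thm:lower}, there is $c_{**}>0$ such that, for every $k\ge2$, some normalized instance and starting point satisfy $\E\,\Delta(\hat x^k)\ge c_{**}$.
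\end{proposition}
\begin{proof}
Fix $\delta\in(0,\frac12]$ with $P^\star(d(\omega,\omega_0)>\delta)>0$. Use one variable $x\in[0,1]$, fix the others at zero, and start from $\hat x^0=0$. Choose $0=z_1<\dots<z_{k-1}\le\frac14$ and $z_k=1$, and let
\[
Q(x,\omega)=\max\Big\{0,\ x-1+\delta-d(\omega,\omega_0),\ \max_{2\le i\le k}\sigma_i(z_i-x)\Big\}.
\]
Take $\sigma_2=\alpha\delta/2$. Let the $\sigma_i>0$ decrease so fast that the piece with index $i+1$ is the unique largest one at $z_i$, for each $i<k$. Take $0<c<\sigma_k$.

We have $x^j=z_j$ for $j\le k$. Indeed, if this holds up to some $j<k$, then iteration $j$ adds the cut $\sigma_{j+1}(z_{j+1}-x)$, and all cuts are nonpositive on $[z_{j+1},1]$. So $z_{j+1}$ is the unique minimizer of $f^j$.

Suppose that $d(\omega^k,\omega_0)>\delta$. Then the random piece is not in $\Pi^k$, and $f^k=f^{k-1}$ at both trial points of iteration $k$. Since $f^{k-1}(1)<f^{k-1}(\hat x^{k-1})$, test \eqref{eq:test} succeeds and $\hat x^k=1$. By (B3), $\Delta(1)\ge f(1)-f(0)\ge\alpha\delta/2$. Halving the costs normalizes the instance.
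\end{proof}

\section{Conclusions}\label{sect:concl}
The entire incumbent sequence of DRSD converges to the optimal set, with no regularization and no additional subproblems. For moment-based and Wasserstein sets, under \eqref{eq:masslow} and \eqref{eq:massup}, the worst-case average gap has exact order $k^{-2/(n+2s-1)}$ whenever $n+2s\ge5$. For $n=2$ and $s<3/2$, our bounds $k^{-1/\nu}$ and $k^{-1/2}$ do not match, because our estimate of the error in the ambiguity set dominates. We have not optimized the dependence of the constants on $n$. The lower bound concerns DRSD and not all algorithms, and its instances grow with $k$. It arises because DRSD never solves a subproblem for an old observation at a new trial point. This suggests that a faster variant should revisit the observations that carry weight in the worst-case distribution.

\appendix
\section{Proofs}\label{sect:proofs}
\begin{proof}[Proof of Proposition~\ref{prop:sets}]
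Let $\bar d_k=\max_\omega d(\omega,\Omega^k)$ and $\bar w_k=\dw(\widehat P^k,P^\star)$. By (A4), both tend to zero with probability one. We verify (B1) and (B3), and we show that $\eta_k=O(\bar d_k+\bar w_k)$ with a deterministic constant, which gives (B2). Moving every point to a nearest observation turns a distribution on $\Omega$ into one on $\Omega^k$, at distance at most $\bar d_k$. We call this its projection.

\emph{Wasserstein sets.} The distance $\dw(P,P')$ is a norm of $P-P'$. This gives (B1). It also shows that a distribution within $R+\delta$ of the center of a ball of radius $R$ can be brought into the ball, by mixing it with the center, at a cost of at most $\delta$. Apply this to the members of $\PPh^k$ and to the projections of members of $\PP$. We obtain $\eta_k\le2\bar d_k+\bar w_k$. Mixing the center with a point mass gives (B3), with $\alpha=R/(R+\diam\Omega)$.

\emph{Moment-based sets.} Property (B1) follows from linearity. Put $b=\E_{P^\star}\psi$ and $\hat b^k=\E_{\widehat P^k}\psi$, and work in the affine hull of $\psi(\Omega)$. A continuous nonnegative function with zero mean under $P^\star$ vanishes on $\Omega$. Hence $b$ lies in the relative interior of $\conv\psi(\Omega)$, and this set contains a ball of some radius $2\delta_1>0$ about $b$. Let $e_k=\mathrm{Lip}(\psi)(\bar d_k+\bar w_k)$. If $e_k\le\delta_1$, a comparison of support functions shows that $\conv\psi(\Omega^k)$ contains the ball of radius $\delta_1$ about $\hat b^k$.

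Assume that $e_k\le\delta_1$. Suppose that the moment vector of a distribution on $\Omega$ is $b+v$, with $v\ne0$. Mix in, with weight $\|v\|/(\|v\|+\delta_1)$, a distribution whose moment vector is $b-\delta_1v/\|v\|$. The result lies in $\PP$. The same repair works on $\Omega^k$, with $\hat b^k$ and $\PPh^k$. For members of $\PPh^k$, and for projections of members of $\PP$, the discrepancy satisfies $\|v\|\le e_k$. Hence
\[
\eta_k\le\bar d_k+e_k\diam\Omega/\delta_1 .
\]
This bound is trivial if $e_k>\delta_1$. Repairing point masses gives (B3), with $\alpha=\delta_1/(\delta_1+\diam\psi(\Omega))$.

\emph{Rates.} Under \eqref{eq:masslow}, a packing argument shows that $\Omega$ is covered by $N(\delta)=O(\delta^{-s})$ balls of radius $\delta\le\diam\Omega$. So $\Pr(\bar d_k>2\delta)\le N(\delta)\exp(-k\underline a\delta^s)$, which gives $\E\,\bar d_k=O((\ln(k+1)/k)^{1/s})$. By \cite[Theorem 1.1]{BL}, there is an absolute constant $C$ such that, for all $0<t\le\diam\Omega/4$,
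\[
\E\,\bar w_k\le C\Big(t+k^{-1/2}\int_t^{\diam\Omega/4}\sqrt{N(\delta)}\,d\delta\Big).
\]
Taking $t$ of order $k^{-1/\max\{s,2\}}$ gives $\E\,\bar w_k=O(k^{-1/2}+k^{-1/s}\ln(k+1))$.
\end{proof}

\end{document}
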